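# Completeness of trek separation for Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trek separation lists the rank constraints satisfied by the covariance matrices of a Gaussian mixed graph model. Sullivant, Talaska and Draisma asked for which graphs these constraints characterize the model. We answer this question with a dichotomy. If the parameters can be identified one vertex at a time, then rank constraints characterize the model exactly when the graph is maximal and arid, which can be tested in polynomial time. For unrestricted mixed graphs the same question is $\forall\exists\mathbb R$-complete, so no efficiently verifiable graphical criterion exists unless the polynomial hierarchy collapses. There is a similar dichotomy for characterization up to closure. In particular, a graph without parallel edges that has a rank constraint beyond conditional independence also satisfies an equation beyond all of its rank constraints.

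## 1. Introduction

A separation criterion is a rule for reading constraints off a graph. One wants it to produce every valid constraint of a given form, and one wants the constraints it produces to describe the model. For directed acyclic graphs, $d$-separation has both properties. For graphs with correlated errors, conditional independence no longer describes the model.

Sullivant, Talaska and Draisma [20] established the first property for a larger family of constraints. Their trek separation criterion determines the generic rank of every submatrix of the covariance matrix. They noted that the second property can fail and asked, in Section 4 of their paper, for which mixed graphs it holds. We say that trek separation is *complete* for such graphs. Our main results characterize completeness for graphs whose parameters are recursively identifiable, and determine its exact complexity for arbitrary graphs.

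The question matters for constraint-based inference. If trek separation is incomplete, then some distribution outside the model satisfies every tetrad, partial correlation and higher rank constraint of the graph. No amount of data will allow tests of these constraints to detect it. A second motivation comes from estimation. A model described by rank constraints is closed, and closedness is what guarantees the existence of maximum likelihood estimates.

Earlier positive answers concern special families. They include maximal ancestral graphs [15] and chain graphs [2], which are described by conditional independence, and the generalized Markov chains of [11], whose vanishing ideals are generated by minors. Constraints that are not minors have been tabulated for four vertices [21] and studied as nested determinants [8]. For discrete models with unrestricted hidden variables, Evans [10] characterized the absence of inequality constraints. The complexity of identifying parameters in linear models is studied in [6].

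Section 2 states the results, first for simple graphs, then for identifiable graphs, and finally for general mixed graphs. Section 3 gives the proofs in the same order. The positive results use the vertex-by-vertex analysis of [4, 7], together with a comparison of models near the identity matrix in the spirit of [9]. The hardness result uses von Staudt's geometric arithmetic, as in [13, 14]. The new difficulty there is that a graph cannot prescribe numerical constants. The reduction must therefore work for every covariance matrix allowed by the rank constraints, including degenerate ones.

## 2. Rank constraints and completeness

Let $G$ be a graph on $[m]=\{1,\dots,m\}$ with directed and bidirected edges, where $i\to j$ implies $i<j$. Undirected edges are added in Section 2.3. Vertices joined by a bidirected edge are *siblings*. A pair joined by both kinds of edge is a *bow*, and $G$ is *simple* if it has no bows. Every vertex counts as its own ancestor.

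Let $L=(\lambda_{ij})$ be supported on the directed edges and put $\Lambda=I-L$. Let $\Phi$ be positive definite, with off-diagonal support on the bidirected edges. The model $\mathcal M(G)$ is the image of the parametrization
$$(L,\Phi)\longmapsto \Sigma=\Lambda^{-\top}\Phi\Lambda^{-1}.$$
If $X$ has covariance matrix $\Sigma$, then $\Sigma\in\mathcal M(G)$ exactly when one can choose *errors*
$$\varepsilon_j=X_j-\sum_{i\in\operatorname{pa}(j)}\lambda_{ij}X_i \tag{1}$$
that are uncorrelated for every pair of distinct nonsiblings.

A *trek* from $a$ to $b$ consists of a left directed path ending at $a$ and a right directed path ending at $b$, whose sources are equal or are siblings. Either path may be a single vertex. A pair $(C_L,C_R)$ *$t$-separates* $A$ from $B$ if every trek from $A$ to $B$ meets $C_L$ on its left path or $C_R$ on its right path.

**Theorem 2.1** (Trek separation [20, Theorem 2.17]). *The largest rank of $\Sigma_{A,B}$ on $\mathcal M(G)$ is the minimum of $\#C_L+\#C_R$ over all pairs that $t$-separate $A$ from $B$.*

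We compare the model with four other subsets of the positive definite cone $\mathrm{PD}_m$:

- $\overline{\mathcal M}(G)$ is its Euclidean closure in $\mathrm{PD}_m$.
- $\mathcal V(G)$ is defined by all polynomial equations that hold on the model.
- $\mathcal R(G)$ is defined by the rank bounds of Theorem 2.1, or equivalently by all minors that vanish on the model.
- $\mathcal C(G)$ is defined by all conditional independence statements that hold on the model.

Gaussian conditional independence is a rank condition, so
$$\mathcal M(G)\subseteq\overline{\mathcal M}(G)\subseteq\mathcal V(G)\subseteq\mathcal R(G)\subseteq\mathcal C(G). \tag{2}$$

**Definition 2.2.** Trek separation is *complete* for $G$ if $\mathcal M(G)=\mathcal R(G)$. It is *complete up to closure* if $\overline{\mathcal M}(G)=\mathcal R(G)$, and *algebraically complete* if $\mathcal V(G)=\mathcal R(G)$.

### 2.1. Simple graphs

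An *inducing path* between $i$ and $j$ is a path on which every interior vertex meets two arrowheads and is an ancestor of $i$ or $j$. The graph is *maximal* if no inducing path joins two nonadjacent vertices. We use the following classical result, due to [22] and [18, Chapter 6] and carried over to linear models with correlated errors in [19].

**Proposition 2.3.** *If an inducing path joins $i$ and $j$, then no statement $X_i\perp\!\!\!\perp X_j\mid X_C$ holds throughout $\mathcal M(G)$. Otherwise the statement holds for $C=\operatorname{an}(\{i,j\})\setminus\{i,j\}$.*

**Theorem 2.4** (Completeness for simple graphs). *For a simple graph $G$, the following are equivalent:*

1. *Trek separation is algebraically complete for $G$.*
2. *Trek separation is complete up to closure for $G$.*
3. *$\overline{\mathcal M}(G)=\mathcal C(G)$.*
4. *$G$ is maximal.*

Combined with (2), this shows that the additional constraints found by trek separation always come with further constraints that it misses.

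**Corollary 2.5.** *If $G$ is simple and $\mathcal R(G)\ne\mathcal C(G)$, then $\mathcal V(G)\neq\mathcal R(G)$.*

**Example 2.6.** Take the complete directed acyclic graph on $\{1,2,3,4\}$ and add $4\to5$ and $3\leftrightarrow5$. The paths $1\to3\leftrightarrow5$ and $2\to3\leftrightarrow5$ are inducing, so there are no conditional independences. The pair $(\varnothing,\{4\})$ $t$-separates $\{1,2\}$ from $\{4,5\}$, so a tetrad vanishes. By Corollary 2.5, the model also satisfies an equation that its minors do not imply.

### 2.2. Identifiable graphs

Write $G_i$ for the subgraph induced on $[i]$.

**Definition 2.7.** The graph $G$ is *recursively identifiable* if it has a topological numbering for which the parametrization of every $G_i$ is generically finite-to-one.

All simple graphs have this property [4]. So do many graphs with bows, including the usual instrumental variable models.

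Following [17], call $G$ *arid* if no induced subgraph on two or more vertices has both a connected bidirected part and a unique sink in its directed part. An arid graph is simple.

**Theorem 2.8** (Drton, Foygel and Sullivant [7]). *The parametrization of $\mathcal M(G)$ is injective if and only if $G$ is arid.*

Our first answer to the question in [20] is the following.

**Theorem 2.9** (Completeness for identifiable graphs). *Let $G$ be recursively identifiable. Then $\mathcal M(G)$ is closed in $\mathrm{PD}_m$ if and only if $G$ is arid. Moreover, the following are equivalent:*

1. *Trek separation is complete for $G$.*
2. *$\mathcal M(G)=\mathcal C(G)$.*
3. *$G$ is maximal and arid.*

Both graphical conditions can be checked in polynomial time. Maximality takes one graph search for each nonadjacent pair. For aridity, fix $v$ and alternately restrict the graph to the ancestors of $v$ and to the bidirected component of $v$. The graph is arid exactly when this process ends at $\{v\}$ for every $v$.

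**Corollary 2.10.** *Let $G$ be recursively identifiable. A maximum likelihood estimate exists for every positive definite sample covariance matrix if and only if $G$ is arid.*

*Proof.* For positive definite $S$, the function $-\log\det\Sigma-\operatorname{tr}(S\Sigma^{-1})$ has compact superlevel sets in $\mathrm{PD}_m$ and the unique maximizer $S$. It therefore attains a maximum on a closed model. It attains no maximum on $\mathcal M(G)$ when $S\in\overline{\mathcal M}(G)\setminus\mathcal M(G)$. ∎

**Example 2.11** (Instruments). Take the complete directed acyclic graph on $\{1,2,3\}$ and add a bow from $3$ to $4$. The model consists of the matrices for which $(\sigma_{14},\sigma_{24})$ is a multiple of $(\sigma_{13},\sigma_{23})$. Its closure is defined by one tetrad, although the graph is not maximal. Thus Theorem 2.4 needs simplicity. The model itself omits the matrices with $\sigma_{13}=\sigma_{23}=0\ne\sigma_{14}$, in agreement with Theorem 2.9.

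### 2.3. General mixed graphs

The mixed graphs of [20] may also have undirected edges. Their vertices are partitioned as $U\cup W$, with undirected edges inside $U$, bidirected edges inside $W$, and no edge directed from $W$ to $U$. The error vector $\varepsilon_U$ is independent of $\varepsilon_W$, and its inverse covariance matrix has off-diagonal support on the undirected edges. The sets in (2) are defined as before.

Let $G_U$ be the subgraph induced on $U$, and obtain $G'$ from $G$ by replacing $G_U$ with a complete directed acyclic graph.

**Corollary 2.12.** *Suppose that trek separation is complete for $G_U$, as it is for undirected graphs and chain graphs [2].*

1. *If $G'$ is simple, then algebraic completeness and completeness up to closure for $G$ are each equivalent to maximality of $G'$.*
2. *If $G'$ is recursively identifiable, then trek separation is complete for $G$ if and only if $G'$ is maximal and arid.*

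Without identifiability, rank constraints can describe a model exactly when conditional independence cannot.

**Example 2.13.** Let $A$ and $B$ be disjoint bidirected cliques, each with at least two vertices. Add a vertex $c$ with a bow to every vertex of $A\cup B$. By (1), $\Sigma$ belongs to the model exactly when the conditional cross-covariance of $X_A$ and $X_B$ given $X_c$ has the form $-\alpha\beta^\top$. This is the condition $\operatorname{rank}\Sigma_{A\cup c,B\cup c}\le2$. Hence trek separation is complete, although the model has no conditional independences.

Such examples cannot be classified by any criterion like that of Theorem 2.9. Recall that $\forall\exists\mathbb R$ is the class of problems that reduce in polynomial time to deciding sentences $\forall x\,\exists y\;\psi(x,y)$ over the reals, where $\psi$ is a Boolean combination of polynomial equations and inequalities with integer coefficients.

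**Theorem 2.14** (Completeness for general mixed graphs). *Each of the following problems is $\forall\exists\mathbb R$-complete:*

1. *Given a mixed graph, decide whether trek separation is complete for it.*
2. *Given a mixed graph, decide whether trek separation is complete up to closure for it.*

*Both remain complete for graphs with no undirected edges and no directed path of length two. One may further require that at most three vertices have children in the first problem, and at most six in the second.*

The class $\forall\exists\mathbb R$ contains $\Pi_2^p$. Unless the polynomial hierarchy collapses, neither completeness nor its failure has short certificates that can be checked in polynomial time. This excludes, for instance, a characterization by any efficiently recognizable family of forbidden subgraphs, finite or infinite.

A related construction determines the complexity of comparing the rank constraints of two graphs.

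**Proposition 2.15.** *Deciding whether two mixed graphs have the same rank constraints is coNP-complete, even if one of them is a complete directed acyclic graph.*

By contrast, Markov equivalence of ancestral graphs is decidable in polynomial time [1], and equivalence of linear non-Gaussian models has a graphical characterization [5].

## 3. Proofs

We begin with the effect of adding a vertex. Give $\Sigma\in\mathrm{PD}_i$ the coordinates $(\Sigma^-,s,\tau)$, where $\Sigma^-=\Sigma_{[i-1],[i-1]}$, $s=\Sigma_{[i-1],i}$, and $\tau$ is the conditional variance of $X_i$ given the earlier variables. These coordinates identify $\mathrm{PD}_i$ with $\mathrm{PD}_{i-1}\times\mathbb R^{i-1}\times\mathbb R_{>0}$.

Let $P=\operatorname{pa}(i)$, and let $Z$ be the set of nonsiblings of $i$ in $[i-1]$. For parameters $\theta=(L,\Phi)$ of $G_{i-1}$, with covariance matrix $\Sigma(\theta)$, put
$$\Gamma_i(\theta)=(\Phi\Lambda^{-1})_{Z,P},\qquad E_i(\theta)=\{s:(\Lambda^\top s)_Z\in\operatorname{im}\Gamma_i(\theta)\}.$$
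Since $\Lambda$ is invertible,
$$\dim E_i(\theta)=i-1-\#Z+\operatorname{rank}\Gamma_i(\theta). \tag{3}$$
The next lemma is a form of the stepwise inversion in [7].

**Lemma 3.1.** *The matrix $(\Sigma^-,s,\tau)$ belongs to $\mathcal M(G_i)$ if and only if $\Sigma^-=\Sigma(\theta)$ and $s\in E_i(\theta)$ for some $\theta$. The graph $G$ is arid if and only if $\Gamma_i(\theta)$ has full column rank for all $i$ and $\theta$.*

*Proof.* We have $\operatorname{Cov}(\varepsilon_Z,X_P)=\Gamma_i(\theta)$ and $\operatorname{Cov}(\varepsilon_Z,X_i)=(\Lambda^\top s)_Z$. The requirement that $\varepsilon_i$ be uncorrelated with $\varepsilon_Z$ is therefore
$$\Gamma_i(\theta)\,\lambda_{P,i}=(\Lambda^\top s)_Z. \tag{4}$$
This proves the first claim.

If all the matrices $\Gamma_i(\theta)$ have full column rank, then (4) recovers $L$ from $\Sigma$ column by column, and $\Phi=\Lambda^\top\Sigma\Lambda$. If one of them has a kernel, then the parametrization of $G_i$ is not injective. Setting all later edge parameters to zero shows that the same is true of $G$. Now apply Theorem 2.8. ∎

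We will also use the fact that the leading $i\times i$ block of a matrix in $\mathcal M(G)$ belongs to $\mathcal M(G_i)$. Conversely, $\Sigma\oplus I\in\mathcal M(G)$ whenever $\Sigma\in\mathcal M(G_i)$.

### 3.1. Proof of Theorem 2.4 (simple graphs)

**Lemma 3.2.** *Let $G$ be simple, and suppose that an inducing path joins the nonadjacent vertices $i$ and $j$. Obtain $\Sigma_t$ from the identity matrix by putting $t$ in positions $(i,j)$ and $(j,i)$. Then $\Sigma_t\in\mathcal R(G)\setminus\mathcal V(G)$ for $0<|t|<1$.*

*Proof.* If $\det(\Sigma_t)_{A,B}\ne0$, then $A\setminus\{i,j\}=B\setminus\{i,j\}$. Hence either $A=B$, or, up to transposition, $A=C\cup\{i\}$ and $B=C\cup\{j\}$ with $i,j\notin C$. Principal minors are positive on the model. By Proposition 2.3, no minor of the second kind vanishes identically on it. Thus every minor that vanishes on the model vanishes at $\Sigma_t$, and $\Sigma_t\in\mathcal R(G)$.

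For $v=1,\dots,m$, define rational functions $\hat\lambda_{pv}(\Sigma)$ by solving the square linear system
$$\operatorname{Cov}(\varepsilon_p,\varepsilon_v)=0\qquad(p\in\operatorname{pa}(v)),$$
where the earlier errors are formed with the functions already defined. We claim that these functions are regular and equal to zero at $\Sigma_t$ for all $|t|<1$. Assume this for the vertices before $v$, and put $P=\operatorname{pa}(v)$. At $\Sigma_t$ the system for $v$ has the invertible matrix $(\Sigma_t)_{P,P}$. Its right side $(\Sigma_t)_{P,v}$ is zero because $i$ and $j$ are nonadjacent. The claim follows.

Let $g(\Sigma)$ be the covariance of $\varepsilon_i$ and $\varepsilon_j$ computed with $\hat\lambda$. This rational function is regular at $\Sigma_t$, and $g(\Sigma_t)=t$. For parameters near $(0,I)$ the systems above are nonsingular. The true coefficients solve them, since in a simple graph no parent is a sibling. So $g$ vanishes on the image of an open set of parameters.

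The parametrization is polynomial. Hence the numerator of $g$, in lowest terms, vanishes on all of $\mathcal M(G)$. It does not vanish at $\Sigma_t$ for $t\neq0$. ∎

*Proof of Theorem 2.4.* The inclusions (2) give $3\Rightarrow2\Rightarrow1$, and Lemma 3.2 gives $1\Rightarrow4$. We prove $4\Rightarrow3$ by induction on $m$, the case $m=1$ being trivial.

Let $Q$ be the set of vertices in $[m-1]$ that are not adjacent to $m$. For $z\in Q$, put $A_z=\operatorname{an}(\{z,m\})\setminus\{m\}$. By maximality and Proposition 2.3, every matrix in $\mathcal C(G)$ satisfies
$$\bigl((\Sigma^-_{A_z,A_z})^{-1}s_{A_z}\bigr)_z=0\qquad(z\in Q). \tag{5}$$

These equations are linear in $s$. We claim that they are independent for *every* $\Sigma^-\in\mathrm{PD}_{m-1}$. Consider their coefficient matrix with respect to $s_Q$. Its $(z,z')$ entry can be nonzero only if $z'\in A_z$, and then $A_{z'}\subseteq A_z$. Group together the vertices with the same set $A_z$, and order the groups by the size of that set. The matrix becomes block triangular. Each diagonal block is a principal submatrix of some $(\Sigma^-_{A_z,A_z})^{-1}$, and so is positive definite. This proves the claim.

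The solution space $F(\Sigma^-)$ of (5) thus has dimension $m-1-\#Q$ and varies continuously with $\Sigma^-$. Lemma 3.1 gives $E_m(\theta)\subseteq F(\Sigma(\theta))$. Since $G$ is simple, $Z$ is the disjoint union of $P$ and $Q$. By (3), the two spaces are equal whenever $\Gamma_m(\theta)$ has full column rank. This holds at $\theta=(0,I)$, and therefore on a dense set of parameters.

Now let $(\Sigma^-,s,\tau)\in\mathcal C(G)$. Then $\Sigma^-\in\mathcal C(G_{m-1})$, and $G_{m-1}$ is simple and maximal. By induction, there are parameters $\theta_k$ in this dense set with $\Sigma(\theta_k)\to\Sigma^-$. Let $s_k$ be the orthogonal projection of $s$ onto $F(\Sigma(\theta_k))$. The matrices $(\Sigma(\theta_k),s_k,\tau)$ belong to $\mathcal M(G)$ and converge to $(\Sigma^-,s,\tau)$. ∎

### 3.2. Proof of Theorem 2.9 (identifiable graphs)

*Proof of Theorem 2.9.* Suppose that $G$ is arid. We show by induction that $\mathcal M(G_i)$ is closed and that its parameters depend continuously on $\Sigma$. Take a sequence in $\mathcal M(G_i)$ that converges in $\mathrm{PD}_i$. By induction, the corresponding parameters of $G_{i-1}$ converge to some $\theta$. Because $\Gamma_i(\theta)$ has full column rank, the solutions
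$$\lambda_{P,i}=(\Gamma_i^\top\Gamma_i)^{-1}\Gamma_i^\top(\Lambda^\top s)_Z$$
of (4) converge to the solution of the limiting system. This proves both assertions.

Suppose that $G$ is not arid, and number its vertices as in Definition 2.7. By Lemma 3.1, there is a first index $i$ such that $\Gamma_i(\theta_0)$ has a kernel for some $\theta_0$. The parametrization of $G_{i-1}$ is injective. If $\Gamma_i(\theta)$ had a kernel for every $\theta$, then every fiber of the parametrization of $G_i$ would be infinite, contrary to recursive identifiability. So $\Gamma_i$ has full column rank on a dense set.

Choose $\theta_k\to\theta_0$ in that set. After passing to a subsequence, the spaces $E_i(\theta_k)$ converge in the Grassmannian to a space $E$. By (3), $\dim E>\dim E_i(\theta_0)$. Pick $s\in E\setminus E_i(\theta_0)$ and put $\Sigma=(\Sigma(\theta_0),s,1)$. Then $\Sigma\in\overline{\mathcal M}(G_i)$. Since $\theta_0$ is the only parameter over $\Sigma(\theta_0)$, Lemma 3.1 gives $\Sigma\notin\mathcal M(G_i)$. Hence $\Sigma\oplus I\in\overline{\mathcal M}(G)\setminus\mathcal M(G)$.

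It remains to prove the equivalences. If trek separation is complete, then the model is closed. So $G$ is arid, hence simple, and hence maximal by Theorem 2.4. If $G$ is maximal and arid, then $\mathcal M(G)=\overline{\mathcal M}(G)=\mathcal C(G)$. This equality in turn implies completeness by (2). ∎

*Proof of Corollary 2.12.* Use the law of $X_U$ and the conditional law of $X_W$ given $X_U$ as coordinates on $\mathrm{PD}_m$. There is a set $\mathcal N$ of conditional laws such that
$$\mathcal M(G)=\mathcal M(G_U)\times\mathcal N,\qquad \mathcal M(G')=\mathrm{PD}_U\times\mathcal N.$$
Every matrix in $\mathcal R(G)$ lies in $\mathcal R(G')$ and has its $U$-block in $\mathcal R(G_U)=\mathcal M(G_U)$. So completeness, exact or up to closure, passes from $G'$ to $G$. This proves that the stated conditions are sufficient.

If $\mathcal M(G)$ is closed, then so are $\mathcal N$ and $\mathcal M(G')$. Hence aridity is necessary in part 2.

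Finally, suppose that $G'$ is simple and has an inducing path between nonadjacent vertices. Its interior lies in $W$. Indeed, the two path neighbors of an interior vertex in $U$ would be parents in $U$. They would then be the endpoints of the path, and they are adjacent in $G'$. The path therefore remains inducing in the graph $G^0$ obtained by deleting all edges inside $U$. Applying Lemma 3.2 to $G^0$ and to $G'$ gives $\Sigma_t\in\mathcal R(G^0)\subseteq\mathcal R(G)$ and $\Sigma_t\notin\mathcal V(G')\supseteq\mathcal V(G)$. So maximality is necessary in both parts. ∎

### 3.3. Proof of Theorem 2.14 (general mixed graphs)

We first translate completeness into a problem about inner products.

A *Gram system* in $\mathbb R^k$ consists of an undirected graph $H$ and a vector $a_u\in\mathbb R^k$ for each vertex $u$, with every coordinate labeled *zero*, *free* or *given*. A *datum* assigns a real value to each given coordinate and a real number $d_{uv}$ to each edge. The datum is *solvable* if the free coordinates can be chosen so that $a_u\cdot a_v=d_{uv}$ for all edges $uv$.

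Associate to the system a mixed graph $G$ whose vertices are those of $H$ together with mutually nonadjacent roots $p_1,\dots,p_k$. Its edges are:

- $p_i\to u$, if coordinate $i$ of $a_u$ is zero or free;
- $p_i\leftrightarrow u$, if that coordinate is given or free;
- $u\leftrightarrow v$, if $u$ and $v$ are distinct nonadjacent vertices of $H$.

**Lemma 3.3.** *Suppose that the set of solvable data has an interior point. Then trek separation is complete for $G$ if and only if every datum is solvable. It is complete up to closure if and only if the solvable data are dense.*

*Proof.* Let $\mathcal D\supseteq\mathcal M(G)$ be the set of positive definite matrices under which the roots are uncorrelated. For $\Sigma\in\mathcal D$, let $\xi_i$ be $X_{p_i}$ scaled to have variance one. Write
$$X_u=X'_u+\sum_i\gamma_{ui}\xi_i,$$
where $X'_u$ is uncorrelated with the roots.

The possible errors (1) are $\varepsilon_u=X_u'+\sum_i a_{ui}\xi_i$, where $a_{ui}=\gamma_{ui}$ at a given coordinate and $a_{ui}$ is otherwise arbitrary. At a zero coordinate, the missing edge $p_i\leftrightarrow u$ requires $a_{ui}=0$. At an edge $uv$ of $H$, the missing edge $u\leftrightarrow v$ requires $a_u\cdot a_v=-\operatorname{Cov}(X'_u,X'_v)$. Thus $\Sigma$ determines a datum, and $\Sigma\in\mathcal M(G)$ exactly when this datum is solvable.

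The root variances, the numbers $\gamma_{ui}$ and the positive definite matrix $\operatorname{Cov}(X')$ are coordinates on $\mathcal D$. Up to signs, the map from $\Sigma$ to its datum is a coordinate projection, so it is continuous and open. It is onto because the diagonal of $\operatorname{Cov}(X')$ can be taken arbitrarily large.

By hypothesis, $\mathcal M(G)$ contains a nonempty open subset of $\mathcal D$. Since $\mathcal D$ is open in a linear space, every polynomial that vanishes on the model vanishes on $\mathcal D$. Since $\mathcal D$ is defined by $1\times1$ minors, $\mathcal R(G)=\mathcal D$. Both claims follow. ∎

We reduce from the following problem.

**Theorem 3.4** (Schaefer and Štefankovič [16]). *For integer polynomials $f$ of degree at most an absolute constant, it is $\forall\exists\mathbb R$-complete to decide the sentence*
$$\forall x\in[0,1]^n\ \exists y\in[0,1]^r:\quad f(x,y)=0. \tag{6}$$

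Put $\mu=\max_x\min_y f(x,y)^2$, so that (6) holds exactly when $\mu=0$. The number $\mu$ is defined by a formula of polynomial size with a fixed number of quantifier blocks. Quantifier elimination for such formulas produces integer polynomials whose coefficients have singly exponential bit size [3, Theorem 14.16], and $\mu$ is a root of a nonzero one. By Cauchy's root bound, we can compute a polynomially bounded integer $\ell$ such that, with $N=2^{2^\ell}$, either $\mu=0$ or $N\mu>1$.

Introduce two more variables $x_0,z\in[0,1]$ and put
$$g=Nx_0^2f(x,y)^2,\qquad h=g+2z-1.$$
By repeated squaring, $h$ can be computed from $0$, $1$ and the variables using polynomially many subtractions and multiplications. We will use three facts.

- **(a)** If (6) is true, then for all $x_0$ and $x$ there is a $y$ with $g<1$.
- **(b)** If (6) is false, then there is an $x^*$ such that $h>0$ for $x_0=1$, $x=x^*$ and all $y,z$.
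- **(c)** In either case, $g<1$ for all $x,y$ when $x_0$ is sufficiently small.

We now build a Gram system in $\mathbb R^3$, called the *core*, that evaluates $h$. We use the same name for a vertex and its vector. The *inputs* of the core are:

- vectors $e_1,e_2,e_3$ supported on the respective coordinate axes;
- a vector $o$;
- vectors $\mathbf x_0,\dots,\mathbf x_n,\mathbf y_1,\dots,\mathbf y_r,\mathbf z$ supported on the first two coordinates.

Inputs are *admissible* if they are all nonzero and $o$ has no zero coordinate. A nonzero vector $v=(v_1,v_2,0)$ encodes the number
$$q(v)=\frac{v_1^2}{v_1^2+v_2^2}\in[0,1].$$
We evaluate $g$ and $h$ at $x_i=q(\mathbf x_i)$, $y_j=q(\mathbf y_j)$ and $z=q(\mathbf z)$. The other vertices of the core, called *gates*, have three free coordinates.

**Lemma 3.5.** *The core can be constructed in polynomial time so that the following hold.*

1. *If all edge numbers are zero, then every solution with admissible inputs and nonzero gates has $h=0$.*
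2. *Fix admissible inputs other than $\mathbf z$ for which $g<1$. For any edge numbers and any $\rho>0$, there is a solution in which $\mathbf z$ and all gates have length at least $\rho$.*

*Proof.* Regard nonzero vectors as points or lines of the projective plane, with incidence given by orthogonality. The join of two distinct points and the intersection of two distinct lines are then cross products.

Write $(a,b)$ for the point $(ao_1,bo_2,o_3)$. As points, $e_1$ and $e_2$ are the horizontal and vertical directions, $e_3=(0,0)$ and $o=(1,1)$. As lines, $e_1$ and $e_2$ are the vertical and horizontal axes, and $e_3$ is the line at infinity. We can therefore draw parallels, the diagonal through $(0,0)$ and $(1,1)$, and the points $(1,0)$ and $(0,1)$. Represent a number $a$ by the point $(a,0)$.

*Subtraction.* Join $(b,1)$ to $(a,0)$, and draw the parallel through $(0,1)$. It meets the horizontal axis at $(a-b,0)$.

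*Multiplication.* Move vertically from $(a,0)$ to $(a,a)$, and then horizontally to $(1,a)$. The line through $(0,0)$ and $(1,a)$ meets the vertical through $(b,0)$ at $(b,ab)$. Move horizontally to the diagonal, and then vertically to $(ab,0)$.

*Reading an input.* For $v=(v_1,v_2,0)$, the vectors $v$ and $v\times e_3$ are distinct points at infinity. Join the first to $(0,0)$ and the second to $(1,0)$. A direct computation shows that the two lines meet at a finite point with first coordinate $q(v)$. Move vertically to $(q(v),0)$.

In each construction, the two factors of every cross product are linearly independent for all admissible inputs. Compose the constructions to obtain $(h,0)$, ending with a subtraction. Introduce a gate for each cross product and join it to its two factors. Finally, join the last gate to $e_1$.

For part 1, each gate is nonzero and orthogonal to its two factors. By induction, it is a multiple of their cross product. The last gate is therefore a nonzero multiple of $(ho_1,0,o_3)$, and the final edge forces $h=0$.

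For part 2, let $\mathbf z=\rho(\cos\vartheta,\sin\vartheta,0)$ with $0\le\vartheta\le\pi/2$. Write each gate as $a_v=Tb_v$ for a large number $T$, and put $b_v=a_v$ for the inputs. Every edge contains a gate, so its equation becomes
$$b_u\cdot b_v=d_{uv}/T\qquad\text{or}\qquad b_u\cdot b_v=d_{uv}/T^2.$$
For a gate $v$ with factors $u,u'$, define $b_v$ to be $b_u\times b_{u'}$ plus the unique vector in the span of $b_u,b_{u'}$ that gives the two required inner products. By induction and compactness, $b_v$ is defined and continuous in $\vartheta$ for all large $T$. As $T\to\infty$, it converges uniformly to the corresponding iterated cross product, which is nowhere zero. So all gates have length at least $\rho$ for large $T$.

Only the final edge remains. The limit of $b_v$ at the last gate is $(ho_1,0,o_3)$ times a continuous, nowhere zero function of $\vartheta$. At the two ends of the interval, $h$ equals $g+1>0$ and $g-1<0$. For large $T$, the intermediate value theorem gives a value of $\vartheta$ that satisfies the final equation. ∎

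For exact completeness we cannot simply declare the inputs $\mathbf x_i$ to be given. A datum could then make one of them zero and be unsolvable for a trivial reason. The next lemma lets a datum dictate the direction of an input without being able to make it vanish.

Attach to an input $\mathbf x$ a vertex $a=(c_1,c_2,t)$, with $c=(c_1,c_2,0)$ given and $t$ free, and two free vertices $f_1,f_2\in\mathbb R^3$. Add five edges, with equations
$$\mathbf x\cdot f_j=\alpha_j,\qquad a\cdot f_j=\beta_j\quad(j=1,2),\qquad f_1\cdot f_2=\omega. \tag{7}$$

**Lemma 3.6.**

1. *If $\mathbf x$ is a unit vector and $c$ is a multiple of $\mathbf x$, possibly zero, then (7) has a solution with $f_1,f_2\ne0$.*
2. *If all five right sides are zero and $c,\mathbf x,f_1,f_2$ are nonzero, then (7) implies $q(\mathbf x)=q(c)$.*

*Proof.* For part 1, write $c=\gamma\mathbf x$. Use an orthonormal basis whose first two vectors are $\mathbf x$ and $(0,0,1)$, so that $a=(\gamma,t,0)$. Take $t=1$ and $f_j=(w_j,\eta_j)$, where $w_j=(\alpha_j,\beta_j-\gamma\alpha_j)$. The first four equations hold, and the last becomes
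$$\eta_1\eta_2=\omega-w_1\cdot w_2.$$
If $w_1\neq0$, take $\eta_2=1$ and solve for $\eta_1$. The case $w_2\ne0$ is symmetric. If $w_1=w_2=0$ and $\omega\ne0$, take $\eta_1=\omega$ and $\eta_2=1$. In the remaining case all five right sides vanish. There we take $t=0$ instead, and let $f_1,f_2$ be the last two basis vectors.

For part 2, the vectors $\mathbf x,f_1,f_2$ form an orthogonal basis. Hence $a$ is a multiple of $\mathbf x$. ∎

For completeness up to closure, a false sentence must produce an open set of unsolvable data. This requires a lower bound on the lengths of the vectors.

Pass to $\mathbb R^6$, with the last three coordinates zero on the core. To a core vertex $u$, attach a free vertex $w=(\nu_1,\nu_2,\nu_3,\zeta_1,\zeta_2,\zeta_3)$ by an edge with equation $a_u\cdot w=\kappa$. For each $i\in\{1,2,3\}$, add two vertices that form a triangle with $w$. In both of them coordinate $i$ is free, coordinate $i+3$ is given, and the others are zero. Call these seven new vertices, with their edges, a *guard* on $u$.

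**Lemma 3.7.**

1. *For every datum of the guard in an open dense set, the guard is solvable whenever $a_u$ is sufficiently long.*
2. *For every datum of the guard in some nonempty open set, solvability implies $\|a_u\|\ge1/4$.*

*Proof.* Let $b,b'$ be the free coordinates and $\gamma,\gamma'$ the given coordinates of the $i$th pair. The equations of its triangle have the form
$$\nu_ib+\gamma\zeta_i=\alpha,\qquad \nu_ib'+\gamma'\zeta_i=\alpha',\qquad bb'+\gamma\gamma'=\omega.$$
Put $\delta=\gamma'\alpha-\gamma\alpha'$, and assume that $\kappa\gamma\gamma'\delta\ne0$ for each triangle. This is an open dense condition. Eliminating $\zeta_i$ gives $\nu_i(\gamma'b-\gamma b')=\delta$. Two real numbers with difference $D$ and product $P$ exist exactly when $D^2+4P\ge0$. So the triangle is solvable exactly when
$$\nu_i\ne0\qquad\text{and}\qquad(\delta/\nu_i)^2+4\gamma\gamma'(\omega-\gamma\gamma')\ge0. \tag{8}$$

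Condition (8) holds for all sufficiently small nonzero $\nu_i$. The equation $a_u\cdot w=\kappa$ confines $\nu=(\nu_1,\nu_2,\nu_3)$ to a plane at distance $|\kappa|/\|a_u\|$ from the origin, and this plane is not a coordinate plane. When $a_u$ is long enough, the plane contains a sufficiently small point with no zero coordinate. This proves part 1.

Near the datum $\kappa=\gamma=\gamma'=\alpha=1$, $\alpha'=\omega=0$, condition (8) forces $|\nu_i|\le1$, and $\kappa\ge1/2$. Then $\|a_u\|\ge\kappa/\sqrt3\ge1/4$, which proves part 2. ∎

*Proof of Theorem 2.14.* We first prove membership. Completeness says that every symmetric matrix is not positive definite, violates a rank constraint, or has parameters in the model. Each alternative has an existential description of polynomial size. For the second, one guesses $A$, $B$ and a $t$-separator of some size $r$, checks the separation by a graph search, and guesses matrices $J,J'$ with $J\Sigma_{A,B}J'=I_{r+1}$. When there are undirected edges, one uses the separating triples of [20, Theorem 2.17]. For completeness up to closure, add a universally quantified positive tolerance. Both problems are thus in $\forall\exists\mathbb R$.

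*Hardness of completeness.* Take the core, with each input free on its support. Attach the system (7) to each $\mathbf x_i$, and call its given vector $c^{(i)}$. To each core vertex and each vertex $f_j$, attach a leaf with three free coordinates. To $o$, attach three further leaves, each with one free coordinate, one for each axis.

The leaf equations are solvable whenever the inputs are admissible and the gates and the vectors $f_j$ are nonzero. If the edge numbers of the leaves are nonzero, they force these conditions.

Consider any datum. Choose each $\mathbf x_i$ to be a unit vector of which $c^{(i)}$ is a multiple, and choose $e_1,e_2,e_3,o$ admissibly. If the $\mathbf y_j$ can be chosen so that $g<1$, then Lemma 3.5(2) and Lemma 3.6(1) show that the datum is solvable. By (c), this applies to the open set of data for which $c^{(0)}\ne0$ and $q(c^{(0)})$ is small. So the hypothesis of Lemma 3.3 holds. By (a), every datum is solvable if (6) is true.

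If (6) is false, choose nonzero vectors $c^{(i)}$ that encode $x_0=1$ and $x=x^*$. Give each leaf edge the number one and every other edge the number zero. By Lemma 3.6(2) and Lemma 3.5(1), a solution would have $x_0=1$, $x=x^*$ and $h=0$. This contradicts (b). By Lemma 3.3, trek separation is complete for the associated graph exactly when (6) is true.

*Hardness of completeness up to closure.* Start again from the core. Declare $e_1,e_2,e_3,o$ and the $\mathbf x_i$ to be given on their supports. Let the other inputs be free on theirs, and put a guard on each of these inputs and on each gate.

Consider the open dense set of data for which the given inputs are admissible and Lemma 3.7(1) applies to every guard. If $g<1$ for some $y$, encode $y$ by sufficiently long vectors and apply Lemma 3.5(2) with large $\rho$. All the guards can then be solved. By (c), the solvable data have an interior point. By (a), they are dense if (6) is true.

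If (6) is false, define a datum $d^*$ as follows. Its given inputs are admissible and encode $x_0=1$ and $x=x^*$. Its core edge numbers are zero, and its guards are as in Lemma 3.7(2).

Suppose that a sequence of solvable data converged to $d^*$. In the corresponding solutions, the lengths of all core vectors are eventually bounded away from zero. Normalize these vectors and pass to a convergent subsequence. The limit solves the core with all edge numbers zero, admissible inputs and nonzero gates. It still encodes $x_0=1$ and $x=x^*$, so Lemma 3.5(1) contradicts (b). Hence the solvable data are not dense, and Lemma 3.3 completes the reduction.

In both reductions only the roots have children, and the roots have no parents. There are three roots in the first reduction and six in the second. ∎

*Proof of Proposition 2.15.* Two graphs have different rank constraints exactly when the minimum size of a $t$-separator differs for some pair $A,B$. This size is a minimum cut [20], so the problem is in coNP.

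It is NP-complete to decide whether an undirected graph $H$ contains the complete bipartite graph $K_{k+1,k+1}$, where $k$ is part of the input [12, problem GT24]. Form $G$ from the vertices of $H$ and a set $P$ of $k$ new vertices. Include every directed edge from $P$ to $H$, and make every pair of vertices siblings except the edges of $H$. We show that some minor vanishes on $\mathcal M(G)$ exactly when $H$ contains $K_{k+1,k+1}$. This suffices, since no minor vanishes on the model of a complete directed acyclic graph.

If $A_0$ and $B_0$ are the sides of such a subgraph, then $(P,P)$ $t$-separates $A_0\cup P$ from $B_0\cup P$. So a minor of size $2k+1$ vanishes.

Conversely, suppose that $\#A=\#B>\#C_L+\#C_R$ and that $(C_L,C_R)$ $t$-separates $A$ from $B$. Put $A_0=A\setminus C_L$ and $B_0=B\setminus C_R$, so that $\#A_0>\#C_R$ and $\#B_0>\#C_L$. Any $a\in A_0$ and $b\in B_0$ are distinct nonsiblings, so $ab$ is an edge of $H$. For each $p\in P$, the treks $a\leftarrow p\leftrightarrow b$ and $a\leftrightarrow p\to b$ force $p\in C_L$ and $p\in C_R$. Hence $A_0$ and $B_0$ each have more than $k$ elements. ∎

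## 4. Conclusions and open problems

Whether rank constraints characterize a Gaussian mixed graph model depends sharply on identifiability. For recursively identifiable graphs they do so exactly when conditional independence does, and two graphical conditions decide the matter. For general graphs they describe more models, but recognizing these models is as hard as deciding arbitrary $\forall\exists$ sentences over the reals.

We have characterized algebraic completeness only for simple graphs. The reductions above say nothing about it, because all of their graphs are algebraically complete. Example 2.11 and the results of [11] show that bows give further positive cases. It would be interesting to know whether these can be recognized efficiently.

Two further cases remain open. We do not know whether Theorem 2.9 extends to all generically identifiable graphs, including those in which a coefficient can only be recovered with the help of a descendant. Also, Corollary 2.12 does not decide completeness for $G_U$ itself when its directed and undirected edges form a partially directed cycle.
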